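# On the Long-Run Sample Complexity of Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value and policy learning from a generative model under a recursive optimized certainty equivalent (OCE), in MDPs whose diameter or mixing time is at most $D$. For the expectation, $\widetilde O(SAD/\varepsilon^2)$ samples give per-step accuracy $\varepsilon$ at every discount factor and for the average reward. We determine what replaces the factor $D$ for every utility $u$. Apart from the expectation, a horizon-independent bound exists if and only if $u$ is a bijection of $\mathbb R$. This excludes CVaR, entropic risk and mean-variance. For bijective $u$, the factor becomes $|u(-b)|$, where $b$ is obtained by iterating $u^{-1}$ a total of $(\theta+o(1))D$ times. The constant $\theta$ is explicit and is the same in our upper and lower bounds. The cost is therefore exponential in $D$ for mean-CVaR, doubly exponential for power utilities, and a tower of exponentials for logarithmic utilities. We also characterize long-run learnability for all law-invariant concave risk measures, and show that the expectation is the only one with subexponential dependence on $D$.

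## 1 Introduction

Which risk-sensitive objectives can be learned? Mortensen and Talebi [1] answered this for recursive OCEs in discounted MDPs. Utilities with full domain are PAC-learnable at every discount factor $\gamma$. The others are not learnable for large $\gamma$, unless they define the expectation. Their sample bounds grow with $|u(-H_\gamma)|$, where $H_\gamma=1/(1-\gamma)$, and diverge as $\gamma\to1$ even when error is measured per step.

In risk-neutral reinforcement learning (RL), this divergence disappears as soon as the environment allows recovery. If the diameter or mixing time is at most $D$, then $D$ replaces the horizon. This fact underlies average-reward RL. We ask for which risk measures it remains true, and at what price.

The answer involves the other end of the utility. At a fixed horizon, learnability depends on how $u$ treats large losses. In the long run it also depends on how $u$ treats large *gains*, because recovering from a bad state is a gain.

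### 1.1 Main Contributions

**Learnability.** An OCE other than the expectation is learnable uniformly over horizons exactly when $u$ has full domain and full range (Corollary 1). This follows from a characterization for all law-invariant concave risk measures (Theorem 2).

**Sample complexity.** For every such utility, the minimax sample complexity of both value and policy learning is, up to a logarithmic factor,
$$
\frac{SA}{\varepsilon^2}\,\Big|u\Big(-\underbrace{u^{-1}\circ\cdots\circ u^{-1}}_{(\theta+o(1))D\text{ times}}(b_0)\Big)\Big|,
$$
where $b_0$ is a constant and $\theta$ depends only on the two asymptotic slopes of $u$ (Theorems 1 and 3). The upper bound holds for all $S$, $A$, $\varepsilon$ and $\gamma$. The lower bound holds for long horizons and for $S$ between linear and exponential in $D$.

**No polynomial case.** Every law-invariant concave risk measure other than the expectation needs a number of samples exponential in $D$ (Theorem 4).

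### 1.2 Related Work

**Risk-neutral RL.** The average-reward rate $\widetilde\Theta(SAD/\varepsilon^2)$ is established in [6, 7, 8, 9]. We use several ideas from this literature: reduction to a discounted problem [8, 9], span-clipped planning [10, 11], leave-one-out analysis [12], variance-based error control [13], and tree-shaped hard instances [14].

**Risk-sensitive RL.** The closest work is [1]. Discounted bounds for entropic risk [2, 3] and CVaR [4] also depend on $H_\gamma$.

It is known in control theory that risk aversion can destroy stability. A Doeblin condition yields the entropic average-cost optimality equation, in general, only for small risk parameters [15]. Çavuş and Ruszczyński [16] show that nested CVaR can give infinite cost to a geometric absorption time, while mean-semideviation does not. Their example is the mechanism behind one half of our impossibility proof. Shen, Obermayer and Stannat [17] obtain stability from Doeblin-type conditions on the risk map itself. These papers do not consider learning.

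**Robust average-reward RL.** Chen, Wang and Si [18] obtain polynomial bounds under nominal mixing, provided the uncertainty radius is small relative to the least positive transition probability. More recent work treats weakly communicating models [19] and gives span-based minimax bounds for total-variation balls [20]. We fix the risk measure and assume only nominal recovery. To our knowledge, neither the characterization nor the rates below were known.

## 2 Setting: Long-Run RL under Recursive OCE

**Notations.** We write $\|\cdot\|$ for the max-norm and $\operatorname{sp}(h)=\max h-\min h$. Random rewards and values are finitely supported. We write $\rho_p(V)$ for $\rho(V(s'))$ with $s'\sim p$, and $\rho_{s,a}=\rho_{P_{s,a}}$.

### 2.1 Optimized Certainty Equivalents

A *concave risk measure* is a law-invariant, monotone, concave functional $\rho$ on the bounded random variables of an atomless space, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is 1-Lipschitz in the max-norm. It also respects the concave order [21, Section 4.5; 22]: if $\mathbb E\phi(X)\ge\mathbb E\phi(Y)$ for all concave $\phi$, then $\rho(X)\ge\rho(Y)$. In particular, $\rho\le\mathbb E$.

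A *utility* is a closed, concave, nondecreasing function $u:\mathbb R\to[-\infty,\infty)$ with $u(0)=0$ and $1\in\partial u(0)$. Its OCE
$$\rho(X)=\sup_{\eta\in\mathbb R}\{\eta+\mathbb E u(X-\eta)\}$$
is a concave risk measure, and the supremum is attained in $[\min X,\max X]$ [5]. Define the asymptotic slopes
$$\lambda=\lim_{t\to\infty}u(t)/t\in[0,1],\qquad L=\lim_{t\to\infty}|u(-t)|/t\in[1,\infty].$$
If $\lambda=1$ or $L=1$, taking $\eta=\min X$ or $\eta=\max X$ shows that $\rho=\mathbb E$. We call $u$ *non-neutral* if $\lambda<1<L$. For each $\ell\in(\lambda,L)$ there is $C_\ell<\infty$ with
$$u(t)\le \ell t+C_\ell\qquad(t\in\mathbb R).\tag{1}$$

If $u$ is finite and $\eta$ is a maximizer for $X$, the first-order condition gives *weights* $\xi\in\partial u(X-\eta)\subseteq[\lambda,L]$ with $\mathbb E\xi=1$. The supergradient inequality then yields, for every $X'$,
$$\rho(X')\le\rho(X)+\mathbb E[\xi(X'-X)],\qquad\text{and in particular}\qquad \mathbb E[\xi X]\le\rho(X).\tag{2}$$

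Call $u$ *invertible* if it is a bijection of $\mathbb R$, that is, finite and unbounded above. Put $v=u^{-1}$. By convexity,
$$v(yx)\ge y\,v(x),\qquad |u(-yx)|\ge y\,|u(-x)|\qquad(x\ge0,\ y\ge1).\tag{3}$$
For invertible non-neutral $u$, fix $b_0\ge1$ with $u(b_0)<b_0$, and define
$$b_{k+1}=v(b_k),\qquad b_t=b_{\lfloor t\rfloor},\qquad G(t)=|u(-b_t)|.$$
The ratios $b_{k+1}/b_k$ exceed 1 and increase to $1/\lambda$. Hence
$$\tfrac1t\log b_t\to\log(1/\lambda)\in(0,\infty],\qquad b_{a'D}/b_{aD}\ge e^{\Omega(D)}\ \text{ for fixed }0<a<a'.\tag{4}$$
Finally, define
$$
\theta=\begin{cases}1&\text{if }L=\infty,\\[2pt] 1-1/L&\text{if }L<\infty,\ \lambda=0,\\[2pt] \dfrac{L-1}{L-\lambda}-\dfrac{1-\lambda}{L-\lambda}\cdot\dfrac{\log L}{\log(1/\lambda)}&\text{otherwise.}\end{cases}
$$
In the last case, $\theta\log(1/\lambda)=\mathbb E\log(1/\xi)$ for the mean-one variable $\xi$ supported on $\{\lambda,L\}$. Jensen's inequality shows that $\theta\in(0,1]$.

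### 2.2 Markov Decision Processes and Long-Run Objectives

An MDP has $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$ and an unknown kernel $P$. Policies are stationary and deterministic. For $\gamma\in(0,1]$, let
$$(\mathcal T^\pi_\gamma V)(s)=R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(V).$$
For $\gamma<1$, this operator and $\max_\pi\mathcal T^\pi_\gamma$ are monotone $\gamma$-contractions, with fixed points $V_\gamma^\pi$ and $V_\gamma^*=\max_\pi V^\pi_\gamma$ in $[0,H_\gamma]^S$. The per-step values are
$$J^\pi_\gamma=(1-\gamma)V_\gamma^\pi\quad(\gamma<1),\qquad J^\pi_1=\liminf_{n}\tfrac1n(\mathcal T_1^\pi)^n0,\qquad J^*_\gamma=\max_\pi J^\pi_\gamma .$$

**Lemma 1.** *Let $g\in\mathbb R$. If $g+h\le\mathcal T_1^\pi h$, then $J_\gamma^\pi\ge g-(1-\gamma)\operatorname{sp}(h)$. If $g+h\ge\mathcal T_1^\pi h$, then $J_\gamma^\pi\le g+(1-\gamma)\operatorname{sp}(h)$.*

*Proof.* For $\gamma=1$, iterate the inequality. For $\gamma<1$, in the first case normalize $\min h=0$. Then $U=h+gH_\gamma-\operatorname{sp}(h)$ satisfies $U\le\mathcal T^\pi_\gamma U$, so $U\le V^\pi_\gamma$. In the second case normalize $\max h=0$ and use $U=h+gH_\gamma+\operatorname{sp}(h)$. ∎

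For an integer $D$ we consider two classes of MDPs.

- *Diameter at most $D$:* for all $s\ne s'$, some policy reaches $s'$ from $s$ in expected time at most $D$.
- *Mixing time at most $D$:* every policy has a stationary law that is within total variation $1/4$ of the law at time $D$, from every start.

### 2.3 Learning Performance

A learner queries a generative model, possibly adaptively, at most $T$ times. It is *$(\varepsilon,\delta)$-value-correct* on a class if, on every member, its output $\widehat J$ satisfies $\|\widehat J-J_\gamma^*\|\le\varepsilon$ with probability at least $1-\delta$. It is *$(\varepsilon,\delta)$-policy-correct* if the same holds for $J_\gamma^{\widehat\pi}$, where $\widehat\pi$ is its output. Let $T^*(\gamma)$ be the least budget of a correct learner.

**Definition 1.** A risk measure is *long-run learnable* if $\sup_{\gamma\in(0,1]}T^*(\gamma)<\infty$ for all $S,A,D,\varepsilon,\delta$.

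All our theorems hold for each of the two classes and each of the two tasks.

## 3 Model-Based Value Iteration with Clipping

The algorithm takes a span bound $B\ge1$ and a sample size $N$.

1. Set $\alpha=\varepsilon/26$, $\gamma_0=\min\{\gamma,1-\alpha/B\}$ and $H_0=1/(1-\gamma_0)$.
2. Draw $N$ samples from each state-action pair. Let $\widehat P$ be the empirical kernel and $\widehat{\mathcal T}$ its optimal Bellman operator with discount $\gamma_0$.
3. Let $\Pi V=\min\{V,\min V+B\}$, and compute the fixed point $\widehat V$ of $\Pi\widehat{\mathcal T}$.
4. Return $\widehat J=(1-\gamma_0)\widehat V$ and a policy $\widehat\pi$ that is greedy for $\widehat V$ in the empirical MDP.

The map $\Pi$ is monotone and commutes with adding constants. Thus $\Pi\widehat{\mathcal T}$ is a monotone $\gamma_0$-contraction, $\widehat V\in[0,H_0]^S$, and $\operatorname{sp}(\widehat V)\le B$.

## 4 Sample Complexity Analysis

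**Theorem 1.** *Let $u$ be invertible and non-neutral, and let $\zeta>0$. There is $D_0=D_0(u,\zeta)$ such that, for all $D\ge D_0$, all $S,A$, all $\gamma\in(0,1]$ and all $\varepsilon,\delta\in(0,1)$,*
$$T^*(\gamma)\le C\,\frac{SA\,G_+}{\varepsilon^2}\log\frac{2SA\,G_+}{\varepsilon\delta},\qquad G_+=G\big((\theta+\zeta)D\big).$$
*Here $C$ is universal, and the algorithm of Section 3 attains the bound.*

### 4.1 Comparison with Existing Sample Complexity Bounds

In our normalization, the value and policy bounds of [1] are $\widetilde O(SA\,u(-H_\gamma)^2/\varepsilon^2)$ and $H_\gamma^2$ times that quantity. Theorem 1 has no dependence on $\gamma$. Table 1 lists the factor multiplying $SA/\varepsilon^2$, with the lower bounds of Sections 5 and 6 taken into account.

| Name | Utility $u(t)$ | Long-run factor |
|---|---|---|
| Expectation | $t$ | $D$ |
| $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\tau$ | $\min\{\lambda t,Lt\}$, $L=\lambda+\frac{1-\lambda}\tau$ | $\big(\lambda^{-(1-\tau)}L^{-\tau}\big)^{(1+o(1))D}$ |
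| Power, $0<a<1$ | $((1+t)^a-1)/a$ for $t\ge0$; $Lt$ for $t<0$ | $\exp\big(a^{-(1-1/L+o(1))D}\big)$ |
| Logarithmic | $\log(1+t)$ for $t\ge0$; $Lt$ for $t<0$ | tower of height $(1-1/L+o(1))D$ |
| CVaR, entropic, mean-variance (as in [1]) | bounded above | $\infty$ |
| Essential infimum | domain $[0,\infty)$ | $\infty$ |

*Table 1: Long-run sample complexity. In rows 2–4, $1<L<\infty$, and in row 2, $0<\lambda,\tau<1$.*

### 4.2 Proof of Theorem 1

The first lemma limits how fast a value can rise under the true dynamics when its risk-adjusted drift is bounded. It is the source of the constant $\theta$.

**Lemma 2.** *Let $u$ be invertible and non-neutral, and let $\zeta,\delta'>0$. The following holds for all $n$ above a threshold depending only on $u,\zeta,\delta'$. If an adapted process $X_t\ge0$ has $X_0=0$ and $\rho(X_{t+1}\mid\mathcal F_t)\le X_t+1$, then*
$$\mathbb P\big(X_n>b_{(\theta+\zeta)n}\big)\le\delta'.$$

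*Proof.* Put $W_t=X_t+n$, so that $\rho(W_{t+1}\mid\mathcal F_t)\le(1+1/n)W_t$. Let $\xi_{t+1}$ be the weights for the conditional law of $W_{t+1}$. By (2), and by taking $\eta=0$ in the definition of $\rho$,
$$\mathbb E[\xi_{t+1}W_{t+1}\mid\mathcal F_t]\le(1+1/n)W_t,\qquad \mathbb E[u(W_{t+1})\mid\mathcal F_t]\le 2W_t.\tag{5}$$

*Case $\lambda>0$.* Put $\kappa=\theta\log(1/\lambda)$. The conditional mean of $\log(1/\xi_t)$ is at most $\kappa$. For $L=\infty$ this follows from $\xi_t\ge\lambda$. For $L<\infty$, bound $-\log$ by its chord on $[\lambda,L]$. The conditional second moment is at most $\log^2\lambda+1$, since $\log^2x\le x$ for $x\ge1$.

By Chebyshev's inequality for martingales, $\sum_{t\le n}\log(1/\xi_t)\le\kappa n+O(\sqrt n)$ with probability at least $1-\delta'/2$. By (5), $\mathbb E[W_n\prod_{t\le n}\xi_t]\le en$. Markov's inequality therefore gives $W_n\le e^{\kappa n+O(\sqrt n)}$ with probability at least $1-\delta'$. Now use (4).

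*Case $\lambda=0$.* Call step $t$ *large* if $\xi_t<\nu$, for a constant $\nu\in(0,1)$. Since $\xi_t\le L$ has conditional mean one, a step is large with conditional probability at most $(L-1)/(L-\nu)$, read as 1 if $L=\infty$. Choose $\nu$ to make this at most $\theta+\zeta/3$. Define
$$Y_{t+1}=1+\frac{\xi_{t+1}W_{t+1}/\nu+u(W_{t+1})}{W_t}\ \ge1 .$$
By (5), its conditional mean is at most $C_\nu=3+2/\nu$. Every step satisfies $W_{t+1}\le v(Y_{t+1}W_t)$, and a step that is not large satisfies $W_{t+1}\le Y_{t+1}W_t$. If $k$ of the $n$ steps are large, induction using (3) gives
$$W_n\le v^{\circ k}(nY_1\cdots Y_n).$$
For large $n$, the Chebyshev and Markov inequalities show that, with probability at least $1-\delta'$, both $k\le(\theta+2\zeta/3)n$ and $nY_1\cdots Y_n\le 2nC_\nu^n/\delta'$. By (4), the last quantity is at most $b_{\zeta n/3}$. ∎

**Proposition 1.** *Under the assumptions of Theorem 1, for all large $D$, every MDP in either class satisfies $\operatorname{sp}(V_\gamma^*)\le b_{(\theta+\zeta)D}$ for all $\gamma<1$.*

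*Proof.* Let $h=V_\gamma^*-\min V^*_\gamma$, with minimizer $s_-$ and maximizer $s_+$. The Bellman equation and $0\le V_\gamma^*\le H_\gamma$ give $\rho_{s,a}(h)\le h(s)+1$ for every pair. So Lemma 2 applies to $h(s_t)$ under any policy started at $s_-$, and also to stopped versions of this process. Fix a small $\zeta'>0$.

If the diameter is at most $D$, some policy reaches $s_+$ within $n=\lceil(1+\zeta')D\rceil$ steps with probability at least $\zeta'/(1+\zeta')$. Stop the process there and take $\delta'$ below this probability. Then $\operatorname{sp}(h)\le b_{(\theta+\zeta')n}$.

If the mixing time is at most $D$, follow an optimal policy. Since $\rho\le\mathbb E$, we have $h(s)\le1+\mathbb E_sh(s_1)$, so $\mathbb E_{s_+}h(s_D)\ge\operatorname{sp}(h)-D$. The laws at time $D$ from $s_+$ and $s_-$ are within total variation $1/2$. Lemma 2 with $\delta'=1/4$ gives
$$\tfrac12\operatorname{sp}(h)-D\le\mathbb E_{s_-}h(s_D)\le b_{(\theta+\zeta')D}+\tfrac14\operatorname{sp}(h).$$
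In both cases the claim follows for small $\zeta'$, using (4). ∎

The next lemma moves Bellman inequalities between the true and empirical models. It is proved in Appendix A.

**Lemma 3.** *Let $u$ be invertible and $\operatorname{sp}(V^*_{\gamma_0})\le B$. Set $\Gamma=|u(-2v(2B))|$ and $N=\lceil C\Gamma\varepsilon^{-2}\log(2SA\Gamma/(\varepsilon\delta))\rceil$, with $C$ a large universal constant. With probability at least $1-\delta$, each $V\in\{V^*_{\gamma_0},\widehat V\}$ admits a vector $W\ge V$ with $\operatorname{sp}(W)\le B$ and the following property. For every $(s,a)$ and both orderings $(p_1,p_2)$ of $(P_{s,a},\widehat P_{s,a})$,*
$$V(s)\le R(s,a)+\gamma_0\rho_{p_2}(V)\ \Longrightarrow\ W(s)\le R(s,a)+\gamma_0\rho_{p_1}(W)+8\alpha.\tag{6}$$

*Proof of Theorem 1.* Take $B=b_{(\theta+\zeta/2)D}$, which bounds the span by Proposition 1. The number $2v(2B)$ is at most a term of $(b_k)$ a bounded number of places after $B$. Hence $\Gamma\le G_+$ for large $D$.

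Work on the event of Lemma 3. Write $V^*=V^*_{\gamma_0}$, and let $W^*,\widehat W$ correspond to $V^*,\widehat V$.

Apply (6) to $V^*$ and an optimal policy. Then $U=W^*-8\alpha H_0$ satisfies $U\le\widehat{\mathcal T}U$. Since $U=\Pi U\le\Pi\widehat{\mathcal T}U$, we get $U\le\widehat V$.

Next, $\widehat V\le\widehat{\mathcal T}\widehat V$, so (6) gives $\widehat W\le\mathcal T_{\gamma_0}^{\widehat\pi}\widehat W+8\alpha$. Hence $\widehat W\le V^{\widehat\pi}_{\gamma_0}+8\alpha H_0$. Altogether,
$$V^*-8\alpha H_0\le\widehat V\le V_{\gamma_0}^{\widehat\pi}+8\alpha H_0.\tag{7}$$
If $\gamma=\gamma_0$, this proves both guarantees.

Otherwise $(1-\gamma)B\le(1-\gamma_0)B=\alpha$. Put $g=(1-\gamma_0)\min V^*$, so that $g\le(1-\gamma_0)V^*\le g+\alpha$. For every $\pi$ we have
$$\mathcal T_1^\pi V^*\le V^*+g+\alpha,\qquad \mathcal T_1^{\widehat\pi}\widehat W\ge\widehat W+g-16\alpha,$$
where the second inequality uses $(1-\gamma_0)\widehat W\ge g-8\alpha$. Lemma 1 gives
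$$g-17\alpha\le J_\gamma^{\widehat\pi}\le J_\gamma^*\le g+2\alpha.$$
By (7), $g-8\alpha\le\widehat J\le g+9\alpha$. Both errors are at most $26\alpha=\varepsilon$. ∎

**Remark 1.** For $u(t)=t$, the argument of Proposition 1 with $\mathbb EX_n\le n$ and optional stopping gives $B=4D$. Lemma 3 then has $\Gamma=16D$, which recovers the risk-neutral rate.

## 5 Impossibility Results

Let $f(x,p)=\rho(X)$, where $X=x$ with probability $p$ and $X=0$ otherwise. Consider two conditions.

- **(R1)** *Rare losses are negligible:* $\lim_{p\uparrow1}f(x,p)=x$ for every $x>0$.
- **(R2)** *Rare gains are not ignored:* $\lim_{x\to\infty}f(x,p)=\infty$ for every $p>0$.

**Theorem 2.** *A concave risk measure is long-run learnable if and only if it satisfies (R1) and (R2). If either fails, there is $C_\rho$ such that*
$$T^*(1)=\sup_{\gamma<1}T^*(\gamma)=\infty$$
*whenever $A\ge2$, $S\ge16$, $D\ge C_\rho\log_A(SA)$, $\varepsilon\le1/12$ and $\delta\le1/4$.*

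**Corollary 1.** *An OCE is long-run learnable if and only if it is the expectation or its utility is invertible.*

*Proof of Corollary 1.* If $u$ is invertible, the choices $\eta=x$ and $\eta=0$ give $f(x,p)\ge x+(1-p)u(-x)$ and $f(x,p)\ge pu(x)$. So (R1) and (R2) hold, as they do for the expectation.

Now let $u$ be non-neutral. If it is bounded above, take $\ell\in(1,L)$ and $p=1-1/\ell$. By (1), $f(x,p)\le p\sup u+C_\ell$ for all $x$, so (R2) fails.

For any utility and $p\in(0,1)$,
$$f(B,1-p)=\max_{0\le t\le B}\{B-t+(1-p)u(t)+pu(t-B)\}.$$
Treating $t\ge B/2$ and $t\le B/2$ separately gives
$$f(B,1-p)\le B-\min\{B/2-u(B/2),\ p\,|u(-B/2)|\}.\tag{8}$$
If the domain is not full, choose $B$ with $u(-B/2)=-\infty$ and $u(B/2)<B/2$. Then (8) shows that (R1) fails. ∎

All our negative results use a region that is left quickly under the true dynamics but is very costly under $\rho$.

**Definition 2.** A *$(B,n)$-ladder* consists of rungs $0,\dots,K-1$, a top state $o$, a transition law from each rung, and heights $h\in[0,B]$ with $h(0)=0$ and $h(o)=B$. We require that, from each rung $j$:

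1. $\rho_j(h)\le h(j)+1/2$;
2. the hitting time $\tau$ of $o$ satisfies $\mathbb E\tau\le n$ and $\mathbb P(\tau>n)\le1/8$.

Replacing $h$ by $\min\{h,B'\}$ lowers a ladder to any height $B'\le B$.

**Proposition 2.** *Let a concave risk measure have a $(B,n)$-ladder with $K$ rungs. Let $A\ge2$, $S\ge\max\{16,8K\}$, $d=\lceil\log_AS\rceil+1$ and $D\ge n+20d$. Suppose that*
$$0<p_0\le\frac1{16D},\qquad f(B,1-p_0)\le B-9d.$$
*Then, for $1-\gamma\le1/(4B)$, $\varepsilon\le1/12$ and $\delta\le1/4$,*
$$T^*(\gamma)\ge\frac{c\,SA}{p_0\,\varepsilon^2},$$
*where $c\in(0,1)$ is universal.*

The proof is in Appendix B.

*Proof of Theorem 2.* Suppose (R1) fails. Then there are $x,a>0$ with $x-f(x,p)\ge a$ for all $p<1$. The function $B\mapsto B-f(B,p)$ is convex and vanishes at zero. So some $B=O_\rho(d)$ has $B-f(B,p)\ge9d$ for all $p<1$. A single rung that moves to $o$ with probability $1/(2B)$, and otherwise stays, is a $(B,\lceil16B\rceil)$-ladder. Let $p_0\to0$ in Proposition 2.

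Suppose (R2) fails at $p$. Use two rungs, with $h(1)=1+\sup_xf(x,p)$. Rung 0 moves to rung 1 with probability $1/(2h(1))$ and otherwise stays. Rung 1 moves to $o$ with probability $p$ and otherwise to rung 0. This is a $(B,n)$-ladder for every $B\ge h(1)$, with $n$ independent of $B$. Since $\rho\le\mathbb E$, we may take $p_0=9d/B$. Let $B\to\infty$, with $\gamma=1$ or $\gamma=1-1/(4B)$.

Conversely, assume (R1) and (R2). We first replace Lemma 2. Given $n$, let $x_0=0$ and choose $x_{t+1}$ with $f(x_{t+1},1/(4n))>x_t+1$. For a process as in Lemma 2, $X_t\le x_t$ forces $\mathbb P(X_{t+1}>x_{t+1}\mid\mathcal F_t)<1/(4n)$. Hence $\mathbb P(X_n>x_n)\le1/4$. The proof of Proposition 1, with $n=2D$ or $n=D$, now bounds $\operatorname{sp}(V_\gamma^*)$ by some $B=B(\rho,D)\ge1$.

We next replace Lemma 3. Let $X,Y\in[0,B]$ agree outside an event $E$. For $t\in(0,1)$, monotonicity and concavity give
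$$\rho(Y)\ge(1-t)\rho\Big(\frac X{1-t}\Big)+t\rho\Big(-\frac Bt\mathbb 1_E\Big)\ge\rho(X)-tB+t\rho\Big(-\frac Bt\mathbb 1_E\Big).$$
Take $t=\alpha/(2B)$. By (R1), the right side is at least $\rho(X)-\alpha$ once $\mathbb P(E)$ is below a threshold depending only on $\rho,B,\alpha$.

A sample size independent of $\gamma$ brings every $\widehat P_{s,a}$ within this total variation distance of $P_{s,a}$, with probability at least $1-\delta$. Then (6) holds with $W=V$, and the rest of the proof of Theorem 1 applies unchanged. ∎

## 6 Lower Bounds

In this section $A\ge2$, $\varepsilon\le1/12$ and $\delta\le1/4$.

**Theorem 3.** *Let $u$ be invertible and non-neutral, and let $0<\zeta<\theta$. There are $c_0,D_0>0$, depending only on $u$ and $\zeta$, such that for $D\ge D_0$, $D/c_0\le S\le A^{c_0D}$ and $1-\gamma\le1/b_{\theta D}$,*
$$T^*(\gamma)\ge\frac{SA}{\varepsilon^2}\,G\big((\theta-\zeta)D\big).$$

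**Theorem 4.** *Let $\rho$ be a concave risk measure that differs from the expectation on some finitely supported variable. There are $c_0,D_0>0$ such that for $D\ge D_0$, $D/c_0\le S\le A^{c_0D}$ and $1-\gamma\le e^{-D}$,*
$$T^*(\gamma)\ge SA\,e^{c_0D}/\varepsilon^2 .$$

Both proofs build ladders from random walks.

**Lemma 4.** *Let $m\ge1$, and let $Z\ge-m$ be a bounded integer variable with $\mathbb EZ>0$. Let $1\le x_1\le x_2\le\cdots$ satisfy $\rho(x_{j+Z})\le x_j$ for all $j>m$. For each $\zeta'\in(0,1)$ and all large $n$, there is an $(x_K,n)$-ladder with $K=\lfloor(1-\zeta')n\,\mathbb EZ\rfloor$ rungs.*

*Proof.* Put $h(j)=x_j$ for $1\le j<K$. A rung $j>m$ moves to $j+Z$, or to $o$ if $j+Z\ge K$. A rung $j\le m$ moves to $m+1$ with probability $1/(2x_{m+1})$ and otherwise stays. The height condition follows from the hypothesis and $\rho\le\mathbb E$.

From $m+1$, the walk never returns to $\{0,\dots,m\}$ with a probability bounded below independently of $K$. So the expected time spent in that set is $O(1)$. Moves from that set never decrease the position. Hence the number of other steps is at most the time $\tau_K$ at which a sum of independent copies of $Z$ first reaches $K$. Wald's identity gives $\mathbb E\tau_K\le K/\mathbb EZ+O(1)$, and $\tau_K/K\to1/\mathbb EZ$ in probability. Both requirements on $\tau$ follow. ∎

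### 6.1 Proof of Theorem 3

We first show that, for every $\zeta''\in(0,\theta)$ and all large $n$, there is a $(b_{(\theta-\zeta'')n},n)$-ladder with $O(n)$ rungs.

*Case $\lambda>0$.* Choose $\lambda<\lambda'<1<L'<L$, and put $p=(L'-1)/(L'-\lambda')$, so that $p\lambda'+(1-p)L'=1$. For small $\beta>0$, let
$$Z=\begin{cases}\lfloor\beta^{-1}\log(1/\lambda')\rfloor-1&\text{with probability }p,\\ -\lceil\beta^{-1}\log L'\rceil-1&\text{otherwise,}\end{cases}\qquad x_j=x_*e^{\beta j}.$$
Apply (1) with slope $\lambda'$ on the first outcome and slope $L'$ on the second. The terms in $\eta$ cancel, and
$$\rho(x_{j+Z})\le e^{-\beta}x_j+\max\{C_{\lambda'},C_{L'}\}\le x_j$$
when $x_*$ is large. Moreover,
$$\beta\,\mathbb EZ\ge p\log(1/\lambda')-(1-p)\log L'-2\beta .$$
The right side tends to $\theta\log(1/\lambda)$ as $\lambda'\downarrow\lambda$, $L'\uparrow L$ and $\beta\downarrow0$. Lemma 4 and (4) give the claim.

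*Case $\lambda=0$.* Choose $0<p<\theta=1-1/L$ and $0<q<\min\{p,1-p\}$. Let $Z$ equal $1,-1,0$ with probabilities $p,q,1-p-q$. Put $\ell=1/(1-p)\in(1,L)$, $a=q/4$ and $x_{j+1}=v(ax_j)$. Since $v(x)/x\to\infty$, a large $x_1$ ensures that $x_{j+1}\ge2x_j$ and $ax_j\ge C_\ell$ for all $j$.

The maximizer $\eta$ for $x_{j+Z}$ is nonnegative. Use $u(x_{j+1}-\eta)\le u(x_{j+1})=ax_j$ on the upward step, and (1) on the other two. For $j\ge2$, this gives
$$\rho(x_{j+Z})\le ax_j+x_j-\ell q(x_j-x_{j-1})+C_\ell\le x_j .$$

It remains to compare $x_j$ with $b_j$. By (3), $a\,v(x)\ge v(ax)$, so $x_{j+k}\ge v^{\circ k}(a^kx_j)$. For fixed $k$ and large $j$, we have $v(a^kx_j)\ge x_j$. Therefore
$$x_{j+k}\ge v^{\circ(k-1)}(x_j),$$
and so $x_j\ge b_{(1-1/k)j-O(1)}$. Since $\mathbb EZ=p-q$ can be arbitrarily close to $\theta$, and $k$ is arbitrary, Lemma 4 gives the claim.

*Conclusion.* Take $\zeta''=\zeta/4$ and $n=D-20d$. For small $c_0$ and large $D$, the conditions on $S$ give $S\ge\max\{16,8K\}$ and $(\theta-\zeta/4)n\ge(\theta-\zeta/2)D$. Lower the ladder to height $B=b_{(\theta-\zeta/2)D}$, and set $p_0=9d/|u(-B/2)|$.

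Since $B$ is at least exponential in $D$ and $\lambda<1$, we have $p_0\le1/(16D)$ and $B/2-u(B/2)\ge9d$. By (8), $f(B,1-p_0)\le B-9d$. Also $4B\le b_{\theta D}$ by (4). Proposition 2, followed by (3) and (4), yields
$$T^*(\gamma)\ge\frac{SA}{\varepsilon^2}\cdot\frac c{9d}|u(-B/2)|\ge\frac{SA}{\varepsilon^2}\Big|u\Big(-\frac{cB}{18d}\Big)\Big|\ge\frac{SA}{\varepsilon^2}G\big((\theta-\zeta)D\big).\qquad∎$$

### 6.2 Proof of Theorem 4

Choose $X$ with $\mathbb EX=0$ and $\rho(X)<0$, and put $x'=\max|X|$. Let $\sigma$ be a uniform random sign. The concave order gives $\rho(x'\sigma)\le\rho(X)<0$. By concavity, there is $a>0$ with $\rho(x\sigma)\le-ax$ for all $x\ge x'$.

Fix $m\ge1$ with $a(2m+1)>1$. Let $Z$ be uniform on $\{m+1,-m\}$ and $x_j=x_*e^{\beta j}$. For fixed small $\beta$ and large $x_*$,
$$\frac{\rho(x_{j+Z})}{x_j}\le\frac{(1-a)e^{(m+1)\beta}+(1+a)e^{-m\beta}}2=1+\frac\beta2\big(1-a(2m+1)\big)+O(\beta^2)<1 .$$
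Lemma 4 gives ladders of height $e^{\Omega(n)}$ with $O(n)$ rungs. Apply Proposition 2 with $n=D-20d$, $B=e^{2c_0D}$ and $p_0=9d/B$, for small $c_0$. ∎

### 6.3 Discussion of Bounds

Theorems 1 and 3 match in $SA$ and $\varepsilon$ up to a logarithm, and in the number of iterations of $u^{-1}$ up to $o(D)$.

The ladders also show that recovery need not help at shorter horizons. Suppose $D^3\le H_\gamma\le b_{(\theta-\zeta)D}$, with the other hypotheses of Theorem 3 unchanged. Lowering the ladder to height $H_\gamma/4$ in the same proof gives
$$T^*(\gamma)\ge \frac{c\,SA\,|u(-H_\gamma/8)|}{9d\,\varepsilon^2}.$$
Thus the dependence on $u$ at the scale of the horizon, which appears in [1], cannot be avoided by assuming fast mixing. For the logarithmic utility, it is already present at diameter or mixing time $O(\log^*H_\gamma)$.

## 7 Concluding Remarks

Full domain makes a recursive OCE learnable at each horizon. Full range is the additional property that makes it learnable at all horizons with a single budget. Even then, the cost of recovery compounds through $u^{-1}$, and only the expectation avoids exponential growth in $D$.

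Our results leave several points open. The algorithm needs an upper bound on $D$. We have not identified the $o(D)$ term, and the lower bounds do not capture the dependence on $\delta$. For non-invertible utilities, Theorem 2 gives impossibility beyond some value of $D$, but does not locate the exact threshold.

## Appendix A: Proof of Lemma 3

Put $\Lambda=|u(-2B)|/B$ and $\mu=B/v(2B)\le1$. Compare supergradients with the chords on $[-2B,-B]$ and $[B,v(2B)]$. This shows that all supergradients of $u$ on $[-B,B]$ lie in $[\mu,\Lambda]$. By (3), $\Lambda B/\mu\le\Gamma$.

For a vector $V$ with $\operatorname{sp}(V)\le B$, define
$$e(x)=\frac\alpha B(\max V-x)_+^2,\qquad W=V+e(V).$$
On $[\max V-B,\infty)$, the function $e$ is nonincreasing and $2\alpha$-Lipschitz. So $x\mapsto x+e(x)$ is increasing and 1-Lipschitz there. In particular, $W\ge V$ and $\operatorname{sp}(W)\le B$.

**Step 1: a fixed vector.** Fix a pair $(s,a)$ and a vector $V$ independent of its samples. We claim that, with probability at least $1-\delta'$, both orderings $(p_1,p_2)$ satisfy
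$$\rho_{p_1}(W)\ge y+e(y)-\alpha,\qquad y=\rho_{p_2}(V),\tag{9}$$
provided $N\ge C'\Gamma\iota/\alpha^2$, where $\iota=\log(2N/\delta')$ and $C'$ is universal.

For $\eta\in[\min W,\max W]$, put $\phi_\eta=u(W-\eta)$. This vector has span at most $\Lambda B$. We use Bernstein's inequality and its empirical version [23, Theorem 4]. They state that, with probability at least $1-\delta''$, the mean of $N\ge2$ independent copies of a variable with range $r$ has error
$$O\Big(\sqrt{\mathrm{Var}\cdot\log(2/\delta'')/N}+r\log(2/\delta'')/N\Big),$$
where Var may be the true or the empirical variance.

Apply these on a grid of values of $\eta$ with mesh $B/N$. Rounding $\eta$ changes $\phi_\eta$, and its standard deviation, by at most $\Lambda B/N$. Thus, simultaneously for all $\eta$ and both orderings,
$$|\mathbb E_{p_1}\phi_\eta-\mathbb E_{p_2}\phi_\eta|\le c_1\sqrt{\operatorname{Var}_{p_2}(\phi_\eta)\,\iota/N}+c_1\Lambda B\iota/N.\tag{10}$$

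Let $\eta$ and $\xi$ be a maximizer and weights for $W$ under $p_2$. Put $q=\xi p_2$ and $m=\mathbb E_qV$. The two inequalities in (2) give
$$\rho_{p_2}(W)\ge\max\{y,m\}+\mathbb E_qe(V)=\max\{y,m\}+e(m)+\frac\alpha B\operatorname{Var}_q(V).$$
If $m\le y$, then $e(m)\ge e(y)$. If $m>y$, then $m+e(m)\ge y+e(y)$. Hence
$$\rho_{p_2}(W)\ge y+e(y)+\frac\alpha B\operatorname{Var}_q(V).\tag{11}$$

Let primes denote an independent copy under $p_2$. Concavity gives $|\phi_\eta-\phi_\eta'|\le\max\{\xi,\xi'\}|W-W'|$, and $\max\{\xi,\xi'\}^2\le(\Lambda/\mu)\xi\xi'$. Therefore
$$\operatorname{Var}_{p_2}(\phi_\eta)\le\frac\Lambda\mu\operatorname{Var}_q(W)\le\frac\Lambda\mu\operatorname{Var}_q(V).$$
By the AM–GM inequality, the right side of (10) is at most
$$\frac\alpha B\operatorname{Var}_q(V)+\frac{(c_1^2+c_1)\Gamma\iota}{\alpha N}\le\frac\alpha B\operatorname{Var}_q(V)+\alpha .$$
Since $\rho_{p_1}(W)\ge\eta+\mathbb E_{p_1}\phi_\eta$, combining (10) and (11) proves (9).

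**Step 2: the empirical fixed point.** We adapt the construction of [12]. For a pair $z$ and $x\in[0,H_0]$, replace the backup at $z$ in $\Pi\widehat{\mathcal T}$ by the constant $x$. The resulting fixed point $\widehat V^{z,x}$ has span at most $B$ and is independent of the samples at $z$. By contraction, it is $H_0$-Lipschitz in $x$. It equals $\widehat V$ when $x=R(z)+\gamma_0\rho_{\widehat P_z}(\widehat V)$.

Apply Step 1 at every pair $z$, both to $V^*_{\gamma_0}$ and to $\widehat V^{z,x}$ for $x$ on a grid of mesh $\alpha/H_0$. Since $H_0\le B/\alpha$ and $B\le\Gamma$, there are $O(SA\Gamma^2/\alpha^3)$ events. The stated $N$ suffices for a union bound.

For each $z$, some grid vector is within $\alpha$ of $\widehat V$. Changing $V$ by at most $\alpha$, among vectors of span at most $B$, changes each of $W$ and $y+e(y)$ by at most $2\alpha$. So (9) holds for both $V^*_{\gamma_0}$ and $\widehat V$, at every pair, with $5\alpha$ in place of $\alpha$.

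**Step 3: the Bellman inequality.** Suppose $V(s)\le x:=R(s,a)+\gamma_0y$. Since $V\in[0,H_0]^S$, we have $|x-y|\le1$ and $e(y)\le\alpha\operatorname{sp}(V)\le\alpha H_0$. Thus $e(x)\le e(y)+2\alpha\le\gamma_0e(y)+3\alpha$, and
$$W(s)\le x+e(x)\le R(s,a)+\gamma_0\big(y+e(y)\big)+3\alpha\le R(s,a)+\gamma_0\rho_{p_1}(W)+8\alpha.\qquad∎$$

## Appendix B: Proof of Proposition 2

### B.1 Hard-to-Learn MDP Construction

Use the ladder and $m=S-K-1\ge3S/4$ further states. Arrange the latter as an $A$-ary tree filled level by level, so that each downward path has at most $d$ nodes. The reward is 0 on the rungs and 1 elsewhere.

Actions have no effect on the rungs or at $o$. From $o$, the process enters the root of the tree with probability $1/(16d)$ and otherwise stays. In the tree, action $a$ leads to the $a$-th child if that child exists. Otherwise the pair is an *exit*. An exit *falls* to rung 0 with some probability at most $p_0$, and otherwise goes to its destination, which by default is $o$.

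There are $mA-(m-1)\ge3SA/8$ exits, at no more than two depths. Reserve $K\le SA/16$ of them. For the diameter class only, give these exits the $K$ rungs as destinations. Among the remaining exits, choose $n_{\rm t}\ge SA/8\ge4$ at a common depth, and call them *tests*. Every exit that is not a test has fall probability $p_0$.

**Diameter.** From any state, $o$ is reached in expected time at most $d+n$. From $o$, an attempt to reach a given tree node or rung takes expected time at most $17d$. It fails with probability at most $p_0$, at an additional expected cost of at most $n$. The diameter is therefore at most
$$d+n+\frac{17d+p_0n}{1-p_0}\le n+20d\le D.$$

**Mixing time.** Under any policy and from any start, $o$ is reached by time $n+d$ with probability at least $7/8$. Starting from $o$, the process is away from $o$ at a time $t\le D$ only if it has fallen, or has left $o$ in the last $d$ steps. Each event has probability at most $1/16$. Thus every law at time $D$ gives $o$ mass at least $3/4$. Any two such laws are within total variation $1/4$, so the mixing time is at most $D$.

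### B.2 Values

A policy $\pi$ leads from the root to a unique exit, which we say it *selects*. The value $J_\gamma^\pi(o)$ depends only on the closed set consisting of that path, $o$ and the rungs.

Suppose the selected exit has fall probability $p_0$. Extend $h$ by setting $h=B-8d-i/2$ at depth $i$ of the path. These heights lie in $[0,B]$, because $B\ge9d$. We have $\rho_s(h)\le h(s)-1/2$ at $o$ and at every state of the path:

- at $o$, because $\rho\le\mathbb E$;
- at interior nodes, by construction;
- at the exit, because $f(B,1-p_0)\le B-9d$.

Together with the ladder condition, this gives $\mathcal T_1^\pi h\le h+1/2$ on the closed set. By Lemma 1,
$$J_\gamma^\pi(o)\le\tfrac12+(1-\gamma)B\le\tfrac34 .$$

Let $g(p)$ be the value at $o$ of selecting a test with fall probability $p$, and let $\bar g=\max\{g,3/4\}$. Then $\bar g(0)=1$ and $\bar g(p_0)=3/4$. Put $k=\lfloor1/(12\varepsilon)\rfloor\ge1/(24\varepsilon)$, and divide $[0,\sqrt{p_0}]$ into $k$ equal intervals. One of them, $[\sqrt{p'},\sqrt p]$, satisfies
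$$\bar g(p')-\bar g(p)\ge\frac1{4k}\ge3\varepsilon .$$
In particular, $\bar g(p')=g(p')$.

Let $M_0$ give every test fall probability $p$. Let $M_z$ change this to $p'$ at the single test $z$. In $M_0$, we have $J^*_\gamma(o)\le\bar g(p)$. In $M_z$, we have $J^*_\gamma(o)\ge\bar g(p)+3\varepsilon$, while every policy that does not select $z$ has value at most $\bar g(p)$ at $o$.

### B.3 Change of Measure

Consider a correct learner with budget $T$. For policy learning, let $E_z$ be the event that its output selects $z$; these events are disjoint. For value learning, let $E_z=\{\widehat J(o)>\bar g(p)+\varepsilon\}$. In both cases $\mathbb P_z(E_z)\ge3/4$, and the average of $\mathbb P_0(E_z)$ over tests is at most $1/4$.

Let $N_z$ count the queries at $z$, and put $\bar N=\lfloor8T/n_{\rm t}\rfloor$. At most one eighth of the tests can have $N_z>\bar N$. So for some test $z$, the event $F=\{N_z\le\bar N\}\setminus E_z$ satisfies
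$$\mathbb P_0(F)\ge5/8,\qquad \mathbb P_z(F)\le1/4 .$$

This event is determined by the first $\bar N$ draws at $z$, the draws at other pairs, and the learner's randomness. Only the first of these differs in law between $M_0$ and $M_z$. Since $p,p'\le1/2$, the squared Hellinger distance for one draw is at most $2(\sqrt p-\sqrt{p'})^2=2p_0/k^2$. Squared Hellinger distance is subadditive over independent draws and dominates squared total variation. Hence
$$(3/8)^2\le 2\bar Np_0/k^2 .$$
It follows that $T\ge n_{\rm t}\bar N/8\ge c\,SA/(p_0\varepsilon^2)$. ∎
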